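# How Often Does a Forgetful Posterior Miss? Long-Run Coverage of Weighted Sequential Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior that down-weights old data never converges, so its credible sets miss the true parameter again and again. We ask how often this happens for the Weighted Sequential Bayesian (WSB) posterior of non-stationary linear bandits, when actions are chosen adaptively. Known squared confidence radii grow with the logarithm of the memory length. We show that the radius needed for a long-run miss rate $\delta$ is governed instead by the shape of the forgetting curve. For long memories in dimension $d\ge2$, as $\delta\to0$, the optimal squared radius is asymptotic to $(d-1)/\delta$ under exponential discounting and to $(p(d-1)+2)\log(1/\delta)$ under power-law weights of exponent $p$. For sliding windows, and for the local norm of discounted least squares, any fixed radius can be made to miss in almost every round. As an application, two existing randomized algorithms, run with power-law weights, obtain dynamic regret bounds with no logarithm of the horizon.

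## 1 Introduction

Linear contextual bandit algorithms explore by means of a confidence ellipsoid or a Gaussian posterior (Abbasi-Yadkori et al., 2011; Abeille and Lazaric, 2017). When the reward parameter drifts, old data must be discarded, by *restarts* (Zhao et al., 2020), a *sliding window* (Cheung et al., 2019), or decaying *weights* (Russac et al., 2019; Wang et al., 2026). Werge et al. (2026) give the third approach a Bayesian form. Their WSB posterior allows general weights, and its covariance replaces the *local norm* of Russac et al. as the measure of uncertainty.

The usual way to validate this uncertainty is to demand coverage in all of $T$ rounds at once. With memory length $H$, this leads to a squared radius of about $2\log(T/\delta)+d\log H$. Wu (2026) shows that the growth in $T$ is unavoidable. Lattimore (2023) shows, for undiscounted regression in continuous time, that the log-determinant term is unavoidable too. Bounds of this form hardly distinguish one weighting scheme from another.

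For a procedure that runs indefinitely at a fixed precision, it is natural to ask instead for the *fraction of rounds* in which the credible set is wrong. This changes the problem. An adaptive design can mislead the posterior systematically only by raising its precision. It must then wait for that precision to be forgotten before it can do so again. The miss rate therefore depends on how long forgetting takes.

**Contributions.**

- First, we prove a non-asymptotic bound on the number of misses under general weights (Theorem 1). For exponential and power-law weights, its radius does not grow with the horizon or the memory length.
- Second, we find the optimal radius, with its exact leading constant, for every log-concave forgetting curve and every power law (Theorem 2 and Table 1). This also separates the posterior covariance from the local norm: only the former has a radius that is valid for all memory lengths.
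- Third, we show that `WSB-RandLinUCB` with power-law weights has expected regret $\mathcal O(d^{5/8}B_T^{1/4}T^{3/4})$, compared with the known $\tilde{\mathcal O}(d^{3/4}B_T^{1/4}T^{3/4})$. Under evenly spread drift, its regret is $\mathcal O(d^{5/6}B_T^{1/3}T^{2/3})$ (Theorem 3).

To our knowledge, the long-run coverage of these ellipsoids has not been studied before.

**Table 1.** Optimal squared radius for long-run miss rate $\delta$. Here $d\ge2$ is fixed, $H\to\infty$, and then $\delta\to0$. Earlier bounds are of order $d\log H+\log(1/\delta)$ in every row.

| WEIGHT AT LAG $u$ | SQUARED RADIUS |
|---|---|
| Power law, $(1+u/H)^{-p}$, $p>1$ | $\sim(p(d-1)+2)\log(1/\delta)$ |
| Stretched exponential, $e^{-(u/H)^b}$, $0<b<1$ | $\Theta(\delta^{-b})$ |
| Exponential, $e^{-u/H}$ | $\sim(d-1)/\delta$ |
| Sliding window, or $e^{-(u/H)^2}$ | $\infty$ |
| Exponential, with the local norm | $\infty$ |

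**Notations.** We write $\|x\|_M^2=x^\top Mx$ and $[T]=\{1,\dots,T\}$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$, and $\mathbb I_d$ is the identity. A random set $\mathcal T\subseteq[T]$ has *density* $\nu$ if $\mathbb E|\mathcal T|=\nu T>0$.

## 2 Background

### 2.1 Problem Formulation

In round $t$ the learner receives a set $\mathcal X_t\subset\mathbb R^d$ of at most $K$ actions, which may depend on the past. It plays $X_t\in\mathcal X_t$ and observes $r_t=\langle X_t,\theta_t^*\rangle+\varepsilon_t$. The parameters $\theta_t^*$ are fixed in advance. Actions and parameters have Euclidean norm at most $1$.

For a filtration $(\mathcal F_t)$, the action $X_t$ is $\mathcal F_{t-1}$-measurable. The noise $\varepsilon_t$ is $\mathcal F_t$-measurable and conditionally $1$-sub-Gaussian given $\mathcal F_{t-1}$. We call any such process $(X_t,\varepsilon_t)_{t\ge1}$ a *design*, and set $X_t=0$ for $t\le0$.

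The dynamic regret is $R_T=\sum_{t\le T}\langle X_t^*-X_t,\theta_t^*\rangle$, where $X_t^*$ is the best action in $\mathcal X_t$. We let $B_T$ be a known bound on $\sum_{t<T}\|\theta_t^*-\theta_{t+1}^*\|_2$.

### 2.2 Weighted Sequential Bayesian Posteriors

**WSB posteriors.** Fix weights $1=w_0\ge w_1\ge\dots\ge0$ with $W=\sum_uw_u<\infty$, and a prior $\mathcal N(\mu_0,\Sigma_0)$. The WSB posterior is $\mathcal N(\mu_t,\Sigma_t)$, where
$$V_t:=\Sigma_t^{-1}=\Sigma_0^{-1}+\sum_{s=1}^tw_{t-s}X_sX_s^\top,\qquad \mu_t=\Sigma_t\Big(\Sigma_0^{-1}\mu_0+\sum_{s=1}^tw_{t-s}X_sr_s\Big).$$
Put $\phi_t=\log\det(\Sigma_0V_t)$. The AM–GM inequality gives
$$0\le\phi_t\le\Phi:=d\log\big(1+W\lambda_1(\Sigma_0)/d\big).$$

**Error decomposition.** Let $S_t=\sum_{s=1}^tw_{t-s}X_s\varepsilon_s$ and $N_t=\|S_t\|_{\Sigma_t}^2$. We have
$$V_t(\mu_t-\theta_{t+1}^*)=S_t+\Sigma_0^{-1}(\mu_0-\theta^*_{t+1})+\sum_{s=1}^tw_{t-s}X_sX_s^\top(\theta_s^*-\theta_{t+1}^*).$$
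It follows that
$$\|\mu_t-\theta_{t+1}^*\|_{V_t}\le\sqrt{N_t}+\Pi_t+\alpha_t,\qquad \alpha_t^2=\sum_{s=1}^tw_{t-s}\|\theta_s^*-\theta_{t+1}^*\|_2^2.\tag{1}$$
Here $\Pi_t=\max_{\|\theta\|_2\le1}\|\Sigma_0^{-1}(\mu_0-\theta)\|_{\Sigma_t}$ is the prior penalty of Werge et al. To obtain $\alpha_t$, pair the drift sum with any $v$ satisfying $\|v\|_{V_t}\le1$ and apply Cauchy–Schwarz. This is the projection inequality of Zanette et al. (2020).

Coverage thus reduces to the size of $N_t$. If $\theta_t^*\equiv\mu_0$, then $N_t>\rho$ is exactly the event that the credible ellipsoid $\{\theta:\|\theta-\mu_t\|_{V_t}^2\le\rho\}$ misses the truth.

**Concentration bounds.** Existing analyses bound $N_t$ by $2\log(1/\delta)$ plus a log-determinant measured from the prior, which is of order $d\log H$ (Wang et al., 2026; Werge et al., 2026). Lee and Oh (2026) obtain a radius of the same order for generalized linear models. The local-norm ellipsoid of Russac et al. (2019) is governed instead by
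$$\tilde N_t=\|S_t\|^2_{\tilde V_t^{-1}},\qquad \tilde V_t=\Sigma_0^{-1}+\sum_{s=1}^tw_{t-s}^2X_sX_s^\top .$$

## 3 A Long-Run Treatment

The *long-run miss rate* of a squared radius $\rho$ under a design is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(N_t>\rho).$$
Online conformal prediction uses a similar criterion (Gibbs and Candès, 2021), but there misses are observed and the radius is corrected by feedback. Here the parameter is never revealed.

**Assumption 1 (forgetting modulus).** There is a continuous, concave, non-decreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that $w_{u+v}\ge e^{-\psi(u)}w_v$ for all integers $u,v\ge0$.

For positive weights, the multiplicative consistency condition of Werge et al. gives $\psi(u)=u\log(1/w_1)$. Log-convex weights, such as power laws, admit the smaller modulus $\psi(u)=\log(1/w_u)$, interpolated between integers.

Let $q_u=w_{u-1}-w_u$ for $u\ge1$. This is a probability distribution with mean $W$. Define
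$$\bar\psi=\sum_{u\ge1}q_u\psi(u)\le\psi(W),\qquad \Psi(\delta)=\bar\psi+\psi\Big(W\,\frac{1-\delta}{\delta}\Big).$$

**Theorem 1.** *Let Assumption 1 hold and put $\beta^2(\delta)=2\log(1/\delta)+d\,\Psi(\delta)$. For every design, every $T$ and every $\delta\in(0,1)$,*
$$\sum_{t=1}^T\mathbb P\big(N_t>\beta^2(\delta)\big)\le\delta T+\frac{W\Phi}{2},\qquad \sum_{t=1}^T\mathbb EN_t\le d\bar\psi\,T+W\Phi .$$

The log-determinant bound $\Phi$ has left the radius and become a one-time cost. For $w_u=\gamma^u$ we have $\Psi(\delta)\le1/(\gamma\delta)$.

*Remark 1 (calibration in mean).* For log-convex weights, $\bar\psi\le1+\log(1/w_1)$. Indeed, $\psi(u)\le\psi(u-1)+\psi(1)$ and $\sum_uq_u\log(1/w_{u-1})\le\int_0^1\log(1/x)\,dx=1$. So, as $w_1\to1$, the long-run mean of $N_t$ is at most $(1+o(1))d$ under every design. An exact Gaussian posterior has mean squared Mahalanobis error $d$.

**Optimal radii.** A *forgetting curve* is a non-increasing $k:[0,\infty)\to[0,1]$ with $k(0)=1$ and $0<\|k\|_1<\infty$. It defines weights $w_u=k(u/H)$ with memory length $H$. Fix $d$ and the prior. Let $\mathrm{miss}_k(\rho)$ be the limit superior, as $H\to\infty$, of the supremum over designs of the long-run miss rate. Set
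$$\rho_k(\delta)=\inf\{\rho:\mathrm{miss}_k(\rho)\le\delta\}.$$

**Theorem 2.** *Let $d\ge2$. All asymptotics are as $\delta\to0$.*

*(a) Let $k$ be log-concave, and let $\kappa=\lim_{x\to\infty}x^{-1}\log(1/k(x))\in(0,\infty]$. If $\kappa<\infty$, then*
$$\rho_k(\delta)\sim\kappa\|k\|_1\,\frac{d-1}{\delta}.$$
*If $\kappa=\infty$, then $\mathrm{miss}_k(\rho)=1$ for every $\rho$.*

*(b) If $k(x)=(1+x)^{-p}$ with $p>1$, then*
$$\rho_k(\delta)\sim\big(p(d-1)+2\big)\log(1/\delta).$$

*(c) If $k(x)=e^{-x^b}$ with $0<b<1$, then $\rho_k(\delta)=\Theta(\delta^{-b})$.*

*(d) If $k(x)=e^{-x}$ and $N_t$ is replaced by $\tilde N_t$, then $\mathrm{miss}_k(\rho)=1$ for every $\rho$.*

The lower bounds use standard Gaussian noise, no drift, and singleton action sets. They therefore apply to every algorithm.

In (a), $k(x)\ge e^{-\kappa x}$, so $\kappa\|k\|_1\ge1$. Exponential discounting is thus the best log-concave curve. Even so, its worst-case long-run error has the Pareto tail $(d-1)/\rho$, which also shows that the mean $d$ in Remark 1 cannot be lowered below $d-1$. Power-law weights restore an exponential tail. In this sense a heavier-tailed memory gives a lighter-tailed error.

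*Remark 2 (scope).* These effects come from adaptivity. With deterministic actions and Gaussian noise, both $N_t$ and $\tilde N_t$ are dominated by $\chi_d^2$. Also, Theorem 2 concerns long memories. For a given $H$ and very small $\delta$, the classical radius can be smaller than $\beta(\delta)$, and one may use the smaller of the two.

### 3.1 Proof Sketch of Theorems 1 and 2

The first lemma measures the log-determinant from its own recent average instead of from the prior.

**Lemma 1.** *Under Assumption 1, for every $t$ we have $\mathbb E\,e^{(N_t-h_t)/2}\le1$, where*
$$h_t=d\bar\psi+\sum_{u\ge1}q_u(\phi_t-\phi_{t-u}).$$

Its proof uses the method of mixtures (Abbasi-Yadkori et al., 2011). Lee and Oh (2026) also exploit weights below one in a fixed-time exponential bound. Discounted log-determinants are telescoped by Russac et al. (2019) and by Jacobsen and Cutkosky (2024).

The second lemma says that a bounded sequence which falls slowly can rise sharply only on rare occasions.

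**Lemma 2.** *Let $f:\mathbb Z\to[0,F]$ be a random function with $f(s)-f(t)\le\psi(t-s)$ whenever $s\le t$. If $\mathcal T\subseteq[T]$ has density $\nu$, then*
$$\mathbb E\sum_{t\in\mathcal T}\sum_{u\ge1}q_u\big(f(t)-f(t-u)\big)\le\nu T\,\psi\Big(W\frac{1-\nu}{\nu}\Big)+WF .$$

Theorem 1 follows by taking $f(t)=\phi_t/d$ and letting $\mathcal T$ be the set of misses. To replace $d$ by $d-1$, we mix over the scale of the smallest eigenvalue, in the spirit of Whitehouse et al. (2023).

For the lower bounds, the design plays actions of growing norm, each orthogonal to a test vector that is being fitted to the noise. It then pauses until these data are forgotten. Feeding past noise into future covariates goes back to Lai and Wei (1982); see also Lattimore (2023). For power laws, the design additionally waits for a rare noise excursion before it starts, which accounts for the term $+2$. Full proofs are in Appendices B and C.

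## 4 Algorithms

We consider the two randomized algorithms of Werge et al. (2026), which build on Kim and Tewari (2020). Both play
$$X_t\in\arg\max_{x\in\mathcal X_t}\big\{\langle x,\mu_{t-1}\rangle+a\,\zeta_t(x)\|x\|_{\Sigma_{t-1}}\big\},$$
where each $\zeta_t(x)$ is standard Gaussian and drawn afresh in round $t$. Let $\ell\ge1$ satisfy $\mathbb E\max_x\zeta_t(x)^2\le\ell^2$, conditionally on the past.

- In `WSB-RandLinUCB`, all actions share one variable, so $\ell=1$.
- In `WSB-LinTS`, the scores are $\langle x,\tilde\mu\rangle$ with $\tilde\mu\sim\mathcal N(\mu_{t-1},a^2\Sigma_{t-1})$, so $\ell^2=\mathcal O(\log 2K)$.

A Gaussian perturbation overcomes an estimation error with a probability that is exponentially small in the squared error. Power-law weights give that error an exponential tail, so the inflation $a$ need not depend on $T$ or $H$.

**Theorem 3.** *Run either algorithm with weights $w_u=(1+u/H)^{-4}$, prior $\mathcal N(0,\mathbb I_d/d)$, and $a^2=48d$. The following bounds hold with universal constants for $T\ge3$.*

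*(a) If $1\le B_T\le T$ and $H=(\ell d^{3/2}T/B_T)^{1/2}$, then*
$$\mathbb ER_T=\mathcal O\big(\ell^{3/4}d^{5/8}B_T^{1/4}T^{3/4}\big).$$

*(b) Suppose that $\|\theta_t^*-\theta_{t+1}^*\|_2\le B_T/T$ for all $t$, and that $\log T\le B_T\le T/5$. If $H=(\sqrt d\,T/(5B_T))^{2/3}$, then*
$$\mathbb ER_T=\mathcal O\big(\ell\,d^{5/6}B_T^{1/3}T^{2/3}\big).$$

In expectation, part (a) improves the weighted-strategy bounds of Wang et al. (2026) and Werge et al. (2026). The gain of $d^{1/8}$ comes from the projection inequality in (1). The removal of $\log T$ comes from Theorem 1.

Part (a) is not minimax optimal. Using restarts and a master algorithm, Hu et al. (2026) obtain $\tilde{\mathcal O}(d\sqrt T+d^{5/6}B_T^{1/3}T^{2/3})$ for arbitrary drift. Part (b) removes their logarithms when the drift is evenly spread. For fixed $d\ge2$ and $\ell=1$, it matches up to a constant the $\Omega(B_T^{1/3}T^{2/3})$ lower bound for slowly varying bandits (Krishnamurthy and Gopalan, 2021). Unlike exponential weights, power-law weights have no one-step recursion, so a direct implementation stores past observations.

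## 5 Conclusion

We determined how the forgetting curve controls the long-run coverage of WSB credible sets under adaptive sampling. Exponential and power-law weights both keep the mean squared noise error at the level of an exact posterior, but their error tails are very different. Sliding windows and the local norm admit no radius independent of the memory length. The exact constant for stretched exponentials remains open, as does the case of a fixed action set.

---

# Supplementary Material

## A TWO TECHNICAL PROPOSITIONS

**Proposition A.1.** *Let $P\succ0$, $Y,x\in\mathbb R^d$, $w\in[0,1]$, and $P'=P+wxx^\top$. If $\varepsilon$ is $1$-sub-Gaussian, then*
$$\mathbb E\exp\big(\tfrac12\|Y+wx\varepsilon\|^2_{P'^{-1}}\big)\le\exp\big(\tfrac12\|Y\|^2_{P^{-1}}\big)\Big(\frac{\det P'}{\det P}\Big)^{w/2}.$$

*Proof.* For any $Q\succ0$,
$$\exp\big(\tfrac12\|y\|^2_{Q^{-1}}\big)=(2\pi)^{-d/2}(\det Q)^{1/2}\int e^{\langle v,y\rangle-\|v\|_Q^2/2}\,dv .$$
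Apply this with $Q=P'$ and use $\mathbb Ee^{w\langle v,x\rangle\varepsilon}\le e^{w^2\langle v,x\rangle^2/2}$. Then apply it again with $P''=P+w(1-w)xx^\top\succeq P$. The left side of the proposition is at most
$$(\det P'/\det P'')^{1/2}\exp\big(\tfrac12\|Y\|^2_{P^{-1}}\big).$$
With $s=w\|x\|^2_{P^{-1}}$, Bernoulli's inequality gives
$$\frac{\det P'}{\det P''}=\frac{1+s}{1+(1-w)s}\le(1+s)^w=\Big(\frac{\det P'}{\det P}\Big)^w.\qquad\blacksquare$$

**Proposition A.2.** *If $\mathbb Ee^{\xi_t/2}\le1$ for all $t\in[T]$ and $\mathcal T$ has density $\nu$, then $\mathbb E\sum_{t\in\mathcal T}\xi_t\le2\nu T\log(1/\nu)$.*

*Proof.* Sum $\xi_t\le2\log(1/\nu)+2(\nu e^{\xi_t/2}-1)$ over $\mathcal T$, and use $\mathbb E\sum_{t\in\mathcal T}e^{\xi_t/2}\le T$. ∎

## B UPPER BOUNDS ON THE MISS RATE

*Proof of Lemma 1.* Fix $t$. For $s\le t$, let
$$P_s=\Sigma_0^{-1}+\sum_{j\le s}w_{t-j}X_jX_j^\top,\qquad Y_s=\sum_{j=1}^sw_{t-j}X_j\varepsilon_j .$$
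Then $P_t=V_t$, $Y_t=S_t$, and $P_s$ is $\mathcal F_{s-1}$-measurable. Applying Proposition A.1 conditionally for $s=t,\dots,1$ gives $\mathbb Ee^{(N_t-h)/2}\le1$, where
$$h=\sum_{s=1}^tw_{t-s}\log\frac{\det P_s}{\det P_{s-1}}=\sum_{u\ge1}q_u\log\frac{\det V_t}{\det P_{t-u}}.$$
The second equality uses $w_j=\sum_{u>j}q_u$. By Assumption 1,
$$V_t\succeq P_{t-u}\succeq e^{-\psi(u)}V_{t-u}.\tag{B.1}$$
Hence $h\le h_t$. ∎

*Proof of Lemma 2.* Let $b_0+b_1x$ be an affine majorant of $\psi$ on $[0,\infty)$, so that $b_0,b_1\ge0$. Fix $u$, and suppose that a residue class modulo $u$ meets $\mathcal T$ in $t_1<\dots<t_n$. Then
$$\begin{aligned}\sum_{i=1}^n\big(f(t_i)-f(t_i-u)\big)&=f(t_n)-f(t_1-u)+\sum_{i=2}^n\big(f(t_{i-1})-f(t_i-u)\big)\\&\le F+\sum_{i=2}^n\psi(t_i-u-t_{i-1}).\end{aligned}$$
The gap $t_i-u-t_{i-1}$ is $u$ times the number of elements of the class strictly between $t_{i-1}$ and $t_i$. These elements lie in $[T]\setminus\mathcal T$. Summing over the classes gives
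$$\sum_{t\in\mathcal T}\big(f(t)-f(t-u)\big)\le uF+b_0|\mathcal T|+b_1u(T-|\mathcal T|).$$
Average over $u$ with weights $q_u$ and take expectations. The right side becomes $WF+\nu T\,(b_0+b_1W(1-\nu)/\nu)$. The claim follows because $\psi$ is the infimum of its affine majorants. ∎

*Proof of Theorem 1.* By (B.1), Lemma 2 applies to $f(t)=\phi_t/d$ with $F=\Phi/d$. By Lemma 1, Proposition A.2 applies to $\xi_t=N_t-h_t$. So every set $\mathcal T$ of density $\nu$ satisfies
$$\mathbb E\sum_{t\in\mathcal T}N_t\le\nu T\beta^2(\nu)+W\Phi.\tag{B.2}$$
Taking $\mathcal T=[T]$ proves the second claim.

For the first, take $\mathcal T=\{t\le T:N_t>\beta^2(\delta)\}$. We may assume $\nu>\delta$. Since $\Psi$ is non-increasing, (B.2) yields
$$W\Phi\ge\nu T\big(\beta^2(\delta)-\beta^2(\nu)\big)\ge2\nu T\log(\nu/\delta)\ge2T(\nu-\delta).\qquad\blacksquare$$

The next lemma removes one dimension.

**Lemma B.1.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Under Assumption 1, the long-run miss rate is at most $\delta$ for every design whenever*
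$$\rho>(1+2\eta)\big[(d-1+\eta)\Psi(\delta)+2\log(1/\delta)+d(\bar\psi+C_\eta)\big].$$

*Proof.* Fix $t$. For $u\ge1$, define the unweighted window sums
$$Y_u=\sum_{t-u<s\le t}X_s\varepsilon_s,\qquad G_u=\sum_{t-u<s\le t}X_sX_s^\top .$$
They satisfy $\sum_uq_uY_u=S_t$ and $\sum_uq_uG_u\preceq V_t$.

For integers $j\ge0$, define the regularizer
$$P_{u,j}=\eta e^{-\psi(u)}\big(V_{t-u}+e^j\lambda_d(V_{t-u})\mathbb I_d\big),$$
which is known when the window begins. Put
$$Z_u=\sup_{j\ge0}\Big\{\|Y_u\|^2_{(P_{u,j}+G_u)^{-1}}-\log\frac{\det(P_{u,j}+G_u)}{\det P_{u,j}}-4\log(j+2)\Big\}.$$
Iterating Proposition A.1 with $w=1$ gives $\mathbb Ee^{Z_u/2}\le\sum_j(j+2)^{-2}\le1$. By Jensen's inequality, $\xi_t=\sum_uq_uZ_u$ also satisfies $\mathbb Ee^{\xi_t/2}\le1$.

Let
$$y_{i,u}=\log\lambda_i(V_t)-\log\lambda_i(V_{t-u})+\psi(u),$$
which is non-negative by (B.1). Choose $j=\lfloor y_{d,u}\rfloor$ and write $P_u=P_{u,j}$. Then
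$$P_u\preceq2\eta V_t,\qquad \lambda_d(P_u)\ge\eta\lambda_d(V_t)/e,\qquad \lambda_i(P_u)\ge\eta e^{-y_{i,u}}\lambda_i(V_t)\quad(i<d).$$
Every weight in the window is at least $e^{-\psi(u)}$, so $P_u+G_u\preceq3e^{\psi(u)}V_t$. Therefore
$$\|Y_u\|^2_{(P_u+G_u)^{-1}}\le\sum_{i<d}y_{i,u}+4\log(2+y_{d,u})+d\psi(u)+d\log(3/\eta)+1+Z_u .$$

For every $v\in\mathbb R^d$,
$$2\langle v,S_t\rangle-(1+2\eta)\|v\|^2_{V_t}\le\sum_uq_u\big(2\langle v,Y_u\rangle-\|v\|^2_{P_u+G_u}\big)\le\sum_uq_u\|Y_u\|^2_{(P_u+G_u)^{-1}}.$$
Maximize over $v$, and note that $4\log(2+y)-\eta y$ is bounded above on $y\ge0$. This gives
$$\frac{N_t}{1+2\eta}\le\sum_uq_u\Big(\sum_{i<d}y_{i,u}+\eta\,y_{d,u}\Big)+d(\bar\psi+C_\eta)+\xi_t.\tag{B.3}$$

Suppose that the miss rate exceeds $\delta$. Then $\mathcal T=\{t\le T:N_t>\rho\}$ has density $\nu>\delta$ for infinitely many $T$. By (B.1), Lemma 2 applies to each function $\log(\lambda_i(V_t)/\lambda_i(V_0))\in[0,\Phi]$. It gives
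$$\mathbb E\sum_{t\in\mathcal T}\sum_uq_uy_{i,u}\le\nu T\Psi(\delta)+W\Phi .$$
Sum (B.3) over $\mathcal T$, apply Proposition A.2, divide by $\nu T$, and let $T\to\infty$. The result contradicts the condition on $\rho$. ∎

*Proof of the upper bounds in Theorem 2.* As $H\to\infty$, $W/H\to\|k\|_1$.

- In (a), the convex function $-\log k$ has slopes at most $\kappa$. So $\psi(u)=\kappa u/H$ is a modulus, and $\Psi(\delta)\to\kappa\|k\|_1/\delta$.
- In (b), $\psi(u)=p\log(1+u/H)$ gives $\Psi(\delta)\le p\log(1/\delta)+\mathcal O(1)$.
- In (c), $\psi(u)=(u/H)^b$ gives $\Psi(\delta)=\mathcal O(\delta^{-b})$.

In each case $\bar\psi\le\psi(W)=\mathcal O(1)$. Apply Lemma B.1, let $\delta\to0$, and then let $\eta\to0$. ∎

## C LOWER BOUNDS ON THE MISS RATE

Let the noise be i.i.d. standard Gaussian. Put $m=d-1$, and let $e_0,\dots,e_m$ be the standard basis. For every $v\in\mathbb R^d$, including a random one,
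$$N_t\ge2\langle v,S_t\rangle-\|v\|^2_{V_t}=\sum_{s\le t}w_{t-s}\big(2\langle v,X_s\rangle\varepsilon_s-\langle v,X_s\rangle^2\big)-\|v\|^2_{\Sigma_0^{-1}}.\tag{C.1}$$
The *contribution* of a set of rounds is its part of this sum.

### C.1 Ramps

Fix $D,g>0$ and $z\ge1$. In this subsection $o(1)$ refers to $H\to\infty$. Put
$$M=\lfloor DH\rfloor,\quad A=H^{-1/4},\quad \vartheta=1-e^{-gm/H},\quad c=1+(gmD)^2,\quad v_0=\frac z{A\sqrt M}.$$

A *ramp* consists of $M$ rounds, numbered $s=1,\dots,M$ from its start. Let $i(s)\in[m]$ be congruent to $s$ modulo $m$, and let $A_s=Ae^{gs/(2H)}$. Starting from $v^{(0)}=v_0e_0$, define
$$\hat X_s=A_s\Big(e_{i(s)}-\frac{v^{(s-1)}_{i(s)}}{v_0}e_0\Big),\qquad v^{(s)}=v^{(s-1)}+\frac{\vartheta\varepsilon_s}{A_s}e_{i(s)}.$$
The design plays $X_s=\hat X_s$ if $\|\hat X_s\|_2\le1$, and $X_s=0$ otherwise. Note that $\hat X_s$ is orthogonal to $v^{(s-1)}$.

**Lemma C.1.** *Let $t\ge1$ be counted from the start of a ramp, and put $t'=\min(t,M)$. Take $v=v^{(t')}$ in (C.1), and let $\Lambda_t=\vartheta\sum_{s=1}^{t'}w_{t-s}$.*

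*(i) We have $\mathbb E\|v\|_2^2\le cz^2/(A^2M)$ and $\sum_{s=1}^M\mathbb E\|X_s\|_2^2\le cMA^2e^{gD}$. In particular, the prior term in (C.1) has expectation $o(1)$.*

*(ii) For $\eta\in(0,1)$, the ramp contributes at least $(1-\eta)\Lambda_t$, except with probability at most $32/(\eta^2\Lambda_t)+o(1)$.*

*(iii) Let $\mathcal P$ be a fixed set of rounds preceding the ramp. Its contribution has expected absolute value at most $\chi+2\sqrt\chi$, where $\chi=\mathbb E\|v\|_2^2\sum_{s\in\mathcal P}w_{t-s}\mathbb E\|X_s\|_2^2$.*

*Proof.* (i) The process $v^{(s)}$ is a martingale, and $M\vartheta\le gmD$. Hence $\mathbb E\|v^{(s)}\|_2^2\le v_0^2+M\vartheta^2/A^2\le cv_0^2$. Also $\|\hat X_s\|_2^2\le A^2e^{gD}\|v^{(s-1)}\|_2^2/v_0^2$. Finally, $A^2M\to\infty$.

(ii) By Doob's inequality, $X_s=\hat X_s$ throughout the ramp, except with probability at most $cA^2e^{gD}=o(1)$. By orthogonality,
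$$\langle v,\hat X_s\rangle=\langle v-v^{(s-1)},\hat X_s\rangle=\vartheta\sum_{j\ge0:\ s+jm\le t'}(1-\vartheta)^{j/2}\varepsilon_{s+jm}=:(L\varepsilon)_s .$$
The matrix $L$ has diagonal entries $\vartheta$, and its rows have squared norm at most $\vartheta$. Its operator norm is at most $\vartheta/(1-\sqrt{1-\vartheta})\le2$.

Let $\Omega=\mathrm{diag}(w_{t-s})_{s\le t'}$. When $X_s=\hat X_s$ throughout, the contribution equals $Q=\varepsilon^\top(2\mathbb I-L^\top)\Omega L\varepsilon$. This Gaussian quadratic form satisfies
$$\mathbb EQ\ge\sum_{s\le t'}w_{t-s}(2\vartheta-\vartheta)=\Lambda_t,\qquad \operatorname{Var}Q\le2\cdot4^2\,\|\Omega L\|_F^2\le32\Lambda_t .$$
Now apply Chebyshev's inequality.

(iii) The vector $v$ is independent of the earlier rounds, so the quadratic part has expectation at most $\chi$. For the linear part, use Cauchy–Schwarz and
$$\mathbb E\Big\|\sum_{s\in\mathcal P}w_{t-s}X_s\varepsilon_s\Big\|_2^2\le\sum_{s\in\mathcal P}w_{t-s}\mathbb E\|X_s\|_2^2.\qquad\blacksquare$$

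### C.2 Periodic Designs

Write $\Gamma(n)=\sum_{j\ge1}k(jn)$. The *periodic design* alternates a ramp with $z=1$ and a pause of $\lceil nH\rceil$ zero actions. The $j$-th previous ramp has weights at most $k(jn)$. So, for the set of all earlier rounds,
$$\chi\le c^2e^{gD}\,\Gamma(n).\tag{C.2}$$
All estimates are uniform over the periods. We always let $H\to\infty$ before varying the other parameters.

*Proof of the lower bound in Theorem 2(a).* Fix $\eta\in(0,1)$, $g>0$ and $0<\kappa'<\kappa''<\kappa$. Use the periodic design with $n=gD/\kappa'$, and let $D\to\infty$. Since $\Gamma(n)=\mathcal O(e^{-\kappa''n})$, the right side of (C.2) tends to zero.

Ramps occupy a fraction $\kappa'/(\kappa'+g)$ of all rounds. On all but a vanishing fraction of ramp rounds, $\Lambda_t\ge(1-\eta)gm\|k\|_1$. By (C.1), Lemma C.1 and Markov's inequality,
$$\mathrm{miss}_k\big((1-\eta)^2gm\|k\|_1-1\big)\ge\frac{\kappa'}{\kappa'+g}\Big(1-\frac{32}{\eta^2(1-\eta)gm\|k\|_1}\Big).$$

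If $\kappa=\infty$, let $\kappa'\to\infty$ and then $g\to\infty$. Since $\mathrm{miss}_k$ is non-increasing, it equals $1$ everywhere.

If $\kappa<\infty$, take $g=(1-\eta)\kappa'/\delta$. For small $\delta$ the right side exceeds $\delta$, so
$$\rho_k(\delta)\ge(1-\eta)^3\kappa'\|k\|_1\,m/\delta-1 .$$
Let $\delta\to0$, and then $\eta\to0$ and $\kappa'\to\kappa$. ∎

*Proof of the lower bound in Theorem 2(c).* Use the periodic design with $D=1$, $n=1/(3\delta)$ and $g=n^b/2$. As $\delta\to0$, $\Gamma(n)=\mathcal O(e^{-n^b})$, so the right side of (C.2) tends to zero. On the second half of each ramp, $\Lambda_t\ge gm/6$. Hence
$$\mathrm{miss}_k(gm/8)\ge\frac{1-o(1)}{2(n+1)}>\delta .\qquad\blacksquare$$

*Proof of Theorem 2(d).* Use the periodic design with $D=1$, and let $t$ be the last round of a ramp. At round $t+j$ of the following pause, $S_{t+j}=e^{-j/H}S_t$. Therefore
$$\tilde N_{t+j}=S_t^\top\Big(e^{2j/H}\Sigma_0^{-1}+\sum_{s\le t}w_{t-s}^2X_sX_s^\top\Big)^{-1}S_t .$$
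Since $w_u^2\le w_u$, this is at least the value of $N_t$ computed with prior precision $e^{2n+2}\Sigma_0^{-1}$.

Lemma C.1 holds for this fixed prior too, and $\Lambda_t\to gm(1-1/e)$. As $n\to\infty$, the right side of (C.2) tends to zero and the pauses fill almost all rounds. The worst-case miss rate at squared radius $gm/2$ is therefore at least $1-\mathcal O(1/g)$. Let $g\to\infty$. ∎

### C.3 Power Laws

*Proof of the lower bound in Theorem 2(b).* Fix $\eta\in(0,1/4)$ and choose $D>0$ with $k(3D)\ge1-\eta$. For large $n$, define $g$, $J$ and $z$ by
$$gD=(p-\eta)\log n,\qquad J=\lceil n^{1-\eta}\rceil,\qquad \mathbb P(\mathcal N(0,1)\ge z)=1/J .$$
Then $z^2\sim2(1-\eta)\log n$.

**The design.** Time is divided into cycles. A cycle starts with $\lceil nH\rceil$ zero actions and continues with $J$ slots. A slot consists of $\lceil n^\eta H\rceil$ zero actions followed by three blocks of $M$ rounds.

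Until the cycle has had a success, the first block of each slot is a *trial*, which plays $Ae_0$ in every round. The trial succeeds if its noise satisfies $Z:=M^{-1/2}\sum_s\varepsilon_s\ge z$. In that case the second block of the slot is a ramp. All other actions are zero. For large $n$ and $H$, a cycle lasts at most $3nH$ rounds.

**The error after a success.** Fix a slot and a round $t$ in its third block. Define $Z$ and $v$ from the noise of its first and second blocks, whether or not those blocks are used. Let $E$ be the event that no earlier slot of this cycle succeeded. Then $E$, $Z$ and $v$ are independent, and $\mathbb P(E)\ge(1-1/J)^{J-1}\ge1/e$.

Condition on $E\cap\{Z\ge z\}$, which has probability at least $1/(eJ)$. At time $t$, all weights of this slot's trial and ramp lie in $[1-\eta,1]$. We bound three contributions to (C.1), as $H\to\infty$ and then $n\to\infty$.

1. *The ramp.* Here $\Lambda_t\ge(1-\eta)M\vartheta$, and $M\vartheta\to m(p-\eta)\log n$. By Lemma C.1(ii), the contribution is at least $(1-\eta)^3m(p-\eta)\log n$ with probability tending to one.

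2. *The trial.* Here $\langle v,X_s\rangle=z/\sqrt M$. Let $\bar w$ be the average weight of the trial. Then $M^{-1/2}\sum_sw_{t-s}\varepsilon_s=\bar wZ+Z'$, where $Z'$ is a centered Gaussian of variance at most $1$, independent of $Z$ and $E$. The contribution is
$$2z(\bar wZ+Z')-\bar wz^2\ge(1-\eta)z^2+2zZ'.$$
This is at least $(1-2\eta)z^2$ with probability tending to one.

3. *Earlier rounds.* On $E$, the only other non-zero actions belong to earlier trials or to ramps of earlier cycles. Let $\mathcal P$ consist of all earlier first blocks and the second blocks of earlier cycles. Each cycle has at most one ramp, so Lemma C.1(i) gives
$$\chi\le cz^2\big(ce^{gD}\Gamma(n)+\Gamma(n^\eta)\big).$$
This tends to zero, because $\Gamma(x)=\mathcal O(x^{-p})$ while $c$ and $z^2$ are polylogarithmic in $n$. The contribution and $E$ are jointly independent of $Z$, so the conditioning multiplies the bound of Lemma C.1(iii) by at most $e$.

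The prior term vanishes by Lemma C.1(i). Thus, for large $n$ and $H$, with conditional probability at least $1/2$,
$$N_t>(1-C\eta)(pm+2)\log n,$$
where $C$ is an absolute constant.

**The miss rate.** Summing over the $J$ slots, each cycle has at least $M/(2e)$ such rounds in expectation. The miss rate is therefore at least $D/(6en)>D/(17n)$. Take $n=D/(17\delta)$, let $\delta\to0$, and then let $\eta\to0$. ∎

## D REGRET GUARANTEES

The first lemma is a form of the usual optimism argument for randomized exploration (Abeille and Lazaric, 2017; Kim and Tewari, 2020). Let $\mathbb E_t$ denote expectation given the past and $\mathcal X_t$. Put
$$c_t=\|\mu_{t-1}-\theta_t^*\|_{V_{t-1}},\qquad \omega_t^2=\mathbb E_t\|X_t\|^2_{\Sigma_{t-1}}.$$

**Lemma D.1.** *We have $\mathbb E_t\langle X_t^*-X_t,\theta_t^*\rangle\le6a\ell\,e^{c_t^2/a^2}\omega_t$.*

*Proof.* Let $x_0$ maximize $\langle x,\mu_{t-1}\rangle$ over $\mathcal X_t$. Let $Y=a|\zeta_t(X_t)|\,\|X_t\|_{\Sigma_{t-1}}$, so that $\mathbb E_tY\le a\ell\omega_t$. Split the regret as
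$$\big(\langle X_t^*,\theta_t^*\rangle-\langle x_0,\mu_{t-1}\rangle\big)+\langle x_0-X_t,\mu_{t-1}\rangle+\langle X_t,\mu_{t-1}-\theta_t^*\rangle .$$

The first term is fixed by the conditioning. It is at most $Y$ on the event $a\zeta_t(X_t^*)\ge c_t$, because the score of $X_t^*$ is then at least its true mean reward. For a standard Gaussian $Z$, Cauchy–Schwarz applied to $\mathbb E[\mathbf 1\{Z\ge x\}e^{xZ-x^2/2}]=1/2$ gives $\mathbb P(Z\ge x)\ge e^{-x^2}/4$. Hence the first term is at most $4a\ell e^{c_t^2/a^2}\omega_t$.

The second term is at most $Y-a\zeta_t(x_0)\|x_0\|_{\Sigma_{t-1}}$, so its mean is at most $a\ell\omega_t$. The third has mean at most $c_t\omega_t\le ae^{c_t^2/a^2}\omega_t$. ∎

*Proof of Theorem 3.* In both parts $H\ge1$. Let $T_0=2H\log(1+2H/d^2)$, and let $D_T$ be the number of $t<T$ with $\alpha_t^2>d$. We first show that
$$\mathbb ER_T=\mathcal O\big(\ell dT/\sqrt H+T_0+D_T\big).\tag{D.1}$$
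Each round costs at most $2$, so we may assume $T>T_0$.

**Noise.** We have $W\le2H$, $W\Phi\le dT_0$, and $\psi(u)=4\log(1+u/H)$. Hence $\beta^2(\nu)\le9d+6d\log(1/\nu)$.

For $x\ge0$, let $\nu(x)$ be the expected fraction of $t\in[T]$ with $N_t>10d+6dx$. If $\nu(x)>e^{-x}$, then (B.2) gives $\nu(x)Td\le dT_0$. Thus
$$\nu(x)\le\max\{e^{-x},T_0/T\}.\tag{D.2}$$

Put $x_*=\log(T/T_0)$. Call round $t$ *regular* if $N_{t-1}\le10d+6dx_*$ and $\alpha_{t-1}^2\le d$. By (D.2), the expected number of other rounds is at most $T_0+D_T$.

Since $\Pi_t\le\sqrt d$, (1) gives $c_t^2\le2N_{t-1}+8d$ on regular rounds. Integrating (D.2) and using $a^2=48d$,
$$\mathbb E\sum_{t\text{ regular}}e^{2c_t^2/a^2}\le e^{7/6}\,T\Big(1+\int_0^{x_*}\tfrac12e^{x/2}e^{-x}\,dx\Big)\le7T .$$

**Potential.** We have $V_t\succeq w_1(V_{t-1}+X_tX_t^\top)$ and $\|X_t\|_{\Sigma_{t-1}}\le1$. Taking determinants gives
$$\|X_t\|^2_{\Sigma_{t-1}}\le2(\phi_t-\phi_{t-1}+4d/H).$$
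Therefore $\mathbb E\sum_t\omega_t^2\le2\Phi+8dT/H\le9dT/H$. By Lemma D.1 and Cauchy–Schwarz, the regular rounds cost at most $6a\ell\sqrt{7T}\sqrt{9dT/H}$ in expectation. This proves (D.1).

**Drift.** Let $b_n=(\sum_{u\ge n}w_u)^{1/2}$. Then $b_n\le\sqrt{2H}(1+n/H)^{-3/2}$, so $\sum_{n\ge0}b_n\le5H^{3/2}$. Minkowski's inequality gives
$$\alpha_t\le\sum_{j=1}^tb_{t-j}\|\theta_j^*-\theta_{j+1}^*\|_2 .$$

In (a), $\sum_{t<T}\alpha_t\le5H^{3/2}B_T$, so $D_T\le5H^{3/2}B_T/\sqrt d$. Also $T_0\le3H^{3/2}B_T/\sqrt d$, because $\log(1+x)\le\sqrt x$ and $B_T\ge1$. Substituting $H$ into (D.1) proves (a).

In (b), $\alpha_t\le5H^{3/2}B_T/T=\sqrt d$ for all $t$, so $D_T=0$. Since $B_T\ge\log T$,
$$T_0=\mathcal O\big(d^{1/3}(T/B_T)^{2/3}\log T\big)=\mathcal O\big(d^{1/3}B_T^{1/3}T^{2/3}\big).$$
Substituting $H$ into (D.1) proves (b). ∎
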